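\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\mE}{\mathbb E}
\newcommand{\mR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\nm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sig}{sig}

\title{Exponential Lower Bounds for Feature Learning\\ with Two Timescale Nonlinear TDC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear TD with gradient correction (TDC) is the standard convergent replacement for temporal difference (TD) learning with neural networks. Its known sample complexity bounds concern stationary points of the projected Bellman error. They leave open whether the algorithm learns the value function. We prove that it does not on broad classes of problems in which features must be learned. For Gaussian dynamics in dimension $d$, a reward of a single Hermite degree at least two in $p$ relevant directions, and a small initial readout, the limiting dynamics of TDC stay near their initial alignment with those directions for time $\exp(\Omega(d/(np)))$. This holds for every smooth network with $n$ first-layer units and a linear readout, with constants independent of the rest of the architecture. We then treat the regularized mini-batch algorithm on a single trajectory. Take any uniformly ergodic chain with bounded observations and a reward with no affine component, and append $d$ irrelevant coordinates. For every fixed polynomial network, and for every fixed smooth network if the chain is reversible, TDC drives its objective below any given $\epsilon$, yet does not beat the zero predictor by $\epsilon$ in $e^{d/2}$ iterations. For polynomial networks on reversible chains, plain TD makes constant progress with polynomially many samples whenever the network can correlate with the reward. On a three-state example it recovers the value function.
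\end{abstract}

\section{Introduction}

Temporal difference (TD) learning can diverge with a nonlinear approximator, even on-policy \citep{tvr97}. Gradient TD methods remove this danger by descending an objective, the mean-square projected Bellman error (MSPBE). \citet{sutton09} introduced the two timescale TDC algorithm for linear approximators. \citet{maei09} extended it to smooth nonlinear ones by projecting the Bellman error onto the tangent space of the function class. \citet{xu20} gave the first finite-sample analysis of nonlinear TDC under Markovian sampling: with mini-batches and constant stepsizes, $\mathcal O(\epsilon^{-2})$ samples suffice to make the squared gradient of the MSPBE at most $\epsilon$.

The reason to use a nonlinear approximator, however, is to \emph{learn features}. A network should find the few directions of a high-dimensional observation on which the value depends. A stationarity bound does not say whether this happens. There is also a specific reason for doubt. The MSPBE counts only the part of the Bellman error that the current tangent space can see. An algorithm can therefore lower it by fitting the error, or by turning the tangent space away from the error.
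\begin{itemize}
\item \emph{Our first question is which of the two nonlinear TDC does, and whether the answer depends on the depth or the activations of the network.}
\end{itemize}

A statement about the limiting differential equation need not survive sampling noise and the tracking error of the fast timescale, particularly over long runs and in the flat regions that networks create.
\begin{itemize}
\item \emph{Our second question is what the mini-batch algorithm learns from a single trajectory of a general Markov chain.}
\end{itemize}

Finally, a failure tells us something about an algorithm only if the problem itself is tractable.
\begin{itemize}
\item \emph{Our third question is whether TD, without the correction, learns on the same problems from the same initialization.}
\end{itemize}

\subsection{Our Contributions}

For the limiting dynamics, Theorem~\ref{thm1} shows that TDC does not learn the features. On Gaussian multi-index problems of a single Hermite degree, the squared overlap between the first layer and the relevant subspace stays of order $np/d$ for time $\exp(\Omega(d/(np)))$. The constants are explicit and do not depend on the layers after the first. TD increases the overlap in polynomial time.

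For the mini-batch algorithm, Theorem~\ref{thm2} shows that the iterates become nearly \emph{global} minimizers of the MSPBE, while the predictions remain nearly uncorrelated with the underlying state for $e^{d/2}$ iterations. The chain, reward and architecture are not built for the purpose. Subject to mild regularity, the chain is arbitrary for polynomial networks, and is an arbitrary reversible chain for smooth networks. The one structural condition on the reward holds automatically when the network is trained on top of the linear TD solution. In that case nonlinear TDC fails to improve on linear TD.

For TD, Theorem~\ref{thm3} gives constant progress with polynomially many samples, for polynomial networks on reversible chains. Corollary~\ref{cor1} gives a realizable problem on which TD attains any fixed accuracy with polynomially many samples, while TDC learns nothing from exponentially many. To our knowledge this is the first such separation between the two algorithms.

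\subsection{Related Work}

\textbf{Gradient TD with \emph{nonlinear} function approximation.} Besides \citet{xu20}, finite-sample guarantees were obtained by \citet{qiu20} for i.i.d.\ samples, including a variance-reduced method, and by \citet{wang21} for single-sample off-policy TDC. All of them measure stationarity, and they are consistent with our results. \citet{patterson22} discuss how the space onto which the Bellman error is projected affects the solution, and propose richer spaces. The deep variant of \citet{ghiassian20} omits the Hessian term of nonlinear TDC. It is not a descent method for our objective, and our lower bounds do not apply to it.

\textbf{TD with neural networks.} \citet{cai19} prove convergence in the kernel regime. \citet{zhang20} and \citet{agazzi22} treat mean-field limits, and \citet{li26} study how TD updates change hidden features. \citet{ollivier18} shows that TD is gradient descent when the chain is reversible, a fact that we use repeatedly. \citet{brand20} study the roles of reversibility and homogeneity in the stability of TD.

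\textbf{Feature learning and gradient norm minimization.} Gaussian single- and multi-index models are the usual test bed for feature learning in regression \citep{benarous21,abbe23,bietti23}, and our Hermite calculations follow that literature. Irrelevant coordinates are a standard model in RL \citep{efroni22}. The scaling argument behind Theorem~\ref{thm1} is related to the balancing laws of \citet{du18}. It is known that minimizing the squared norm of a vector field can make its unstable zeros attractive \citep{mescheder17,balduzzi18}. That observation is local. The uninformative TD fixed points of a network form a degenerate set of positive dimension, which might be connected to good solutions. The main work in Theorem~\ref{thm2} is to show that it is not, and that the algorithm reaches this set and stays near it.

\section{Markov Decision Process and Function Approximation}

We consider on-policy evaluation, as in the nonlinear part of \citet{xu20}. A fixed policy in a Markov decision process induces a chain $(s_t)$ with kernel $P$, stationary law $\mu$ and reward $r(s,s')$. Let $\bar r(s)=\mE[r(s,s')|s]$, let $\gamma\in[0,1)$, and put $B=I-\gamma P$. The value function is $V^*=B^{-1}\bar r$. For functions, $\ip{\cdot}{\cdot}$ and $\nm{\cdot}$ refer to $L^2(\mu)$. Since $P$ is a contraction there, $\ip{Bv}{v}\ge(1-\gamma)\nm v^2$. For parameters we use the Euclidean (Frobenius) norm and write the inner product as a dot. The operator norm is $\nm\cdot_{\rm op}$.

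The approximator has a fully connected first layer with $n$ units and a linear readout:
\[
V_\theta(s)=a^\top\Phi(Ws,\psi),\qquad \theta=(a,\psi,W).
\]
The vector $\psi$ collects all hidden biases and intermediate weights.

\begin{assumption}[Smooth network]\label{ass1}
The map $\Phi(z,\psi)$ is $C^\infty$. It and each of its derivatives grow at most polynomially in $z$, locally uniformly in $\psi$.
\end{assumption}
This covers networks of any depth with tanh, sigmoid, softplus, GELU or polynomial activations.

Let $\phi_\theta=\nabla_\theta V_\theta$ and $\delta=r(s,s')+\gamma V_\theta(s')-V_\theta(s)$. The mean TD update and the feature covariance are
\[
g(\theta)=\mE[\delta\,\phi_\theta(s)]=\ip{\bar r-BV_\theta}{\phi_\theta},\qquad C(\theta)=\mE[\phi_\theta(s)\phi_\theta(s)^\top].
\]
Zeros of $g$ are called TD fixed points. For $\lambda\ge0$ with $C+\lambda I$ nonsingular, define
\begin{equation}\label{eq:J}
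J(\theta)=g^\top(C+\lambda I)^{-1}g=\max_w\Big\{2\ip{\phi_\theta^\top w}{\bar r-BV_\theta}-\|\phi_\theta^\top w\|^2-\lambda\nm w^2\Big\}.
\end{equation}
The maximizer is $w(\theta)=(C+\lambda I)^{-1}g$. For $\lambda=0$ this is the MSPBE of \citet{maei09}. We allow $\lambda>0$ because networks do not have uniformly nonsingular $C$; for example, $C$ is singular at $a=0$. We also use
\[
q(\theta)=\ip{BV_\theta}{V_\theta},\qquad \cE(\theta)=\tfrac12q(\theta)-\ip{\bar r}{V_\theta}.
\]
Write $g_a$ for the block of $g$ that belongs to $a$. Linearity of the readout gives
\begin{equation}\label{eq:readout}
a\cdot g_a(\theta)=\ip{\bar r}{V_\theta}-q(\theta).
\end{equation}
If the chain is reversible, then $B$ is self-adjoint, $g=-\nabla\cE$, and
$2\cE=\ip{B(V_\theta-V^*)}{V_\theta-V^*}-\ip{BV^*}{V^*}$.
In that case $\cE<0$ means that $V_\theta$ beats the zero predictor in the norm defined by $B$.

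\section{Two Timescale Nonlinear TDC with Wide Networks}

We recall the algorithm and then analyze its limiting dynamics.

\subsection{Algorithm}

For the transition $(s_j,s_{j+1})$, let $\delta_j$ be the TD error and $\phi_j=\phi_\theta(s_j)$. Define
\begin{align*}
G_j(\theta,w)&=(\delta_j-\phi_j^\top w)\phi_j-\lambda w,\\
F_j(\theta,w)&=\delta_j\phi_j-\gamma\phi_{j+1}\phi_j^\top w-(\delta_j-\phi_j^\top w)\nabla_\theta^2V_\theta(s_j)w-\lambda w,
\end{align*}
and let $G$ and $F$ be their stationary means. Then $G(\theta,w)=-(C+\lambda I)(w-w(\theta))$, and differentiating \eqref{eq:J} gives $F(\theta,w(\theta))=-\frac12\nabla J(\theta)$. Let $\Pi$ be the projection onto $\Theta=\{\nm\theta\le R\}$.

\begin{algorithm}[H]
\caption{Mini-batch Two Timescale Nonlinear TDC}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} batch size $M$, stepsizes $\alpha,\beta$, parameters $\lambda,R$, initial point $\theta_0$; set $w_0=0$
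\FOR{$t=0,1,\dots$}
\STATE $w_{t+1}=w_t+\frac\beta M\sum_{j=tM}^{(t+1)M-1}G_j(\theta_t,w_t)$
\STATE $\theta_{t+1}=\Pi\big(\theta_t+\frac\alpha M\sum_{j=tM}^{(t+1)M-1}F_j(\theta_t,w_t)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $\lambda=0$ and $R=\infty$ these are the updates of Algorithm 2 of \citet{xu20}. A projection already appears in \citet{maei09}. \emph{Mini-batch TD} is line 4 with $\delta_j\phi_j$ in place of $F_j$. Without projection, the limiting dynamics are $\dot\theta=-\frac12\nabla J(\theta)$ for TDC and $\dot\theta=g(\theta)$ for TD.

\subsection{Convergence Analysis}\label{sec:gauss}

In this subsection $s_{t+1}=\rho s_t+\sqrt{1-\rho^2}\,\xi_t$, where $|\rho|<1$ and the $\xi_t$ are independent $N(0,I_d)$ vectors. The reward is $\bar r(s)=H(U^\top s)$ with $\nm{\bar r}=1$. Here $U\in\mR^{d\times p}$ has orthonormal columns, and $H$ is a linear combination of Hermite polynomials of total degree exactly $k\ge2$. Examples are a product of $k$ coordinates and a centered quadratic cost of low rank. The value function is $\bar r/(1-\gamma\rho^k)$. The overlap $\nm{WU}$ measures how much of the relevant subspace the first layer sees.

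\begin{theorem}\label{thm1}
Let Assumption~\ref{ass1} hold. Suppose that $W_0W_0^\top\succeq\frac9{16}I$ and that
$\omega=\nm{W_0U}^2+k\nm{a_0}^2$ satisfies $0<\omega\le1/128$.

(a) Let $\lambda\ge0$, and let $\theta_t$ follow the TDC dynamics on $[0,T]$, with $C(\theta_t)$ nonsingular if $\lambda=0$. If
\[
T\,J(\theta_0)<\frac{\omega}{k}\Big(\exp\Big(\frac{k}{128\,\omega}\Big)-1\Big),
\]
then
\[
\nm{W_TU}^2\le8\omega\qquad\text{and}\qquad\nm{V_{\theta_T}-V^*}^2\ge\big(1-(32\omega)^k\big)\nm{V^*}^2 .
\]

(b) Let $\theta_t$ follow the TD dynamics, and suppose that $\cE(\theta_0)=-\Delta<0$. Then at some time $t\le1/\Delta$,
\[
\nm{W_tU}^2\ge\frac1{25\Lambda},\qquad\text{where}\quad\Lambda=1+\log\frac1{(1-\gamma)\Delta}.
\]
\end{theorem}

Suppose that $W_0$ has independent $N(0,1/d)$ entries, $np\ll d$, and the readout is small. Then $\omega$ is typically of order $np/d$, and $J(\theta_0)\le\nm{\bar r-BV_{\theta_0}}^2$ by \eqref{eq:J}. So TDC explains only a fraction $\mathcal O(np/d)^k$ of the value function for time $\exp(\Omega(d/(np)))$.

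For comparison, take $p=1$ and a two-layer network whose activation has a nonzero $k$-th Hermite coefficient. A typical unit has correlation of order $d^{-k/2}$ with the reward, so a readout of that size gives $\Delta$ of order $d^{-k}$. From this starting point TD reaches squared overlap $\Omega(1/\log d)$ in time $\mathcal O(d^k)$.

\begin{proof}[{\bf Proof Sketch of Theorem~\ref{thm1}}]
The full proof is in Appendix~\ref{appA}.

\noindent\textbf{Step 1:} Multiply $a$ by $\tau$ and $WU$ by $\tau^{1/k}$, keeping $WW^\top$ fixed. Near $\tau=1$, both $J$ and $|\cE|$ grow at least like a power of $\tau$, whatever the architecture.

\noindent\textbf{Step 2:} Since $J\ge0$, descent on $J$ moves toward smaller $\tau$. Since $\cE<0$, descent on $\cE$ moves toward larger $\tau$.

\noindent\textbf{Step 3:} The scaling direction is the gradient of $\frac12\nm a^2+\frac1{2k}\nm{WU}^2$ up to an error whose effect is controlled by the length of the trajectory. For TDC, the squared length at time $T$ grows only like $\omega\log T$.
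\end{proof}

\section{Two Timescale Nonlinear TDC under Markovian Sampling}

We now analyze Algorithm~\ref{alg} itself. The relevant part of the state is no longer Gaussian, and the reward no longer has a single degree.

\subsection{Model}

\begin{assumption}[Ergodic chain with distractors]\label{ass2}
The observation is $s_t=(x_t,y_t)\in\mR^p\times\mR^d$. The chain $(x_t)$ takes values in a bounded set, has stationary mean zero, and converges to its stationary law geometrically in total variation, uniformly in $x_0$. The $y_t$ are i.i.d.\ $N(0,I_d)$ and independent of $(x_t)$. The reward is a bounded function of $(x_t,x_{t+1})$.
\end{assumption}

\begin{assumption}[No affine component]\label{ass3}
$\mE[\bar r(x)]=0$ and $\mE[\bar r(x)x]=0$.
\end{assumption}

Assumption~\ref{ass3} isolates the part of the problem for which a nonlinear approximator is needed. Given any reward, let $V_{\rm lin}$ be the linear TD solution for the features $(1,x)$. By its defining equations, the reward $r+\gamma V_{\rm lin}(x')-V_{\rm lin}(x)$ satisfies Assumption~\ref{ass3}. Training $V_\theta$ on this reward is the same as training $V_{\rm lin}+V_\theta$ on $r$ with $V_{\rm lin}$ fixed.

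The chain $(x_t)$, the reward, $\gamma$, $\Phi$ and $R>1$ are fixed while $d$ grows. Write $W=[W_x,W_y]$. We initialize $W_0$ with independent $N(0,1/(p+d))$ entries, and allow any $a_0,\psi_0$ with $\nm{a_0}^2+\nm{\psi_0}^2+2n\le(R-1)^2$. What the network has learned about $x$ is measured by
\[
\sig(\theta)=\big\|\mE[V_\theta(s)|x]-\mE[V_\theta(s)]\big\|.
\]
Both $V^*$ and $\bar r$ are centered functions of $x$. Hence
\begin{equation}\label{eq:sig}
\nm{V_\theta-V^*}\ge\nm{V^*}-\sig(\theta),\qquad|\ip{\bar r}{V_\theta}|\le\nm{\bar r}\sig(\theta).
\end{equation}
Note that $(s_t)$ is reversible whenever $(x_t)$ is.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm2}
Let Assumptions~\ref{ass1}--\ref{ass3} hold, and suppose that $(x_t)$ is reversible or that $\Phi$ is a polynomial map. Fix $\lambda>0$ and $\epsilon>0$. There are constants $b,c>0$, independent of $d$, such that the following holds for all large $d$. If $\beta\le c$, $\alpha\le c\beta$ and $M\ge d^b$, then with probability at least $1-e^{-cd}$ the iterates of Algorithm~\ref{alg} satisfy
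\begin{align*}
\sig(\theta_t)\le\epsilon\quad\text{and}\quad\nm{V_{\theta_t}-V^*}\ge\nm{V^*}-\epsilon&\qquad\text{for all }t\le e^{d/2},\\
J(\theta_t)\le\epsilon&\qquad\text{for all }1/(c\alpha)\le t\le e^{d/2}.
\end{align*}
\end{theorem}

Small constant stepsizes, separated timescales and large batches are the regime in which \citet{xu20} analyze the algorithm. Theorem~\ref{thm2} says that in this regime the optimization succeeds: the objective is almost at its global minimum after a number of iterations independent of $d$. The objective simply does not certify the value estimate. Larger batches do not help.

\begin{proof}[{\bf Proof Sketch of Theorem~\ref{thm2}}]
The full proof is in Appendix~\ref{appB}.

\noindent\textbf{Step 1:} Rotation invariance in $y$ reduces all mean quantities to a compact set whose dimension does not depend on $d$.

\noindent\textbf{Step 2:} There is an arbitrarily low band $q_1\le q\le q_2$ that contains no TD fixed point. On this band $J$ is bounded away from zero. The proof uses Sard's theorem for reversible chains and the curve selection lemma for polynomial networks.

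\noindent\textbf{Step 3:} Initially $W_x\approx0$. Near this subspace the algorithm makes both $J$ and $q$ small before $W_x$ has time to grow.

\noindent\textbf{Step 4:} To learn anything afterwards, the iterates must cross the band, and so must raise $J$. A second use of Sard's theorem gives a lower level of $J$ that small sampling and tracking errors cannot push them through.
\end{proof}

\section{Separation: TD without Gradient Correction}

A band without fixed points blocks TDC because the TD update is bounded away from zero there. For the same reason, TD crosses it.

Call $\theta\in\Theta$ \emph{stationary} for a smooth function $f$ if
$\chi_f(\theta):=\nm{\theta-\Pi(\theta-\nabla f(\theta))}$
vanishes, and then call $f(\theta)$ a stationary value.

\begin{theorem}\label{thm3}
Let Assumptions~\ref{ass2} and~\ref{ass3} hold, with $(x_t)$ reversible and $\Phi$ polynomial. Suppose that $\ip{\bar r}{V_\theta}\ne0$ for some $\theta$. Then $\cE$ has a largest negative stationary value $e_*$, which is the same for all $d\ge4n$. Let $a_0=0$, and let $\psi_0$ (if present) be independent of $W_0$ with a fixed bounded density. Fix $0<\epsilon<|e_*|$ and a sufficiently small constant $\alpha>0$. There is a constant $b$ such that, for all large $d$ and $M\ge d^b$, mini-batch TD satisfies with probability at least $1-2/d$
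\[
\cE(\theta_t)\le e_*+\epsilon\quad\text{and}\quad\sig(\theta_t)\ge\frac{|e_*|-\epsilon}{\nm{\bar r}}\qquad\text{for all }d^b\le t\le e^{d/2}.
\]
\end{theorem}

The proof, in Appendix~\ref{appC}, combines an inverse-polynomial bound on the initial gradient with the {\L}ojasiewicz inequality. In general $e_*$ may be the value of a local minimum or a saddle point. In the next example it is the global minimum.

\begin{corollary}\label{cor1}
Let $x_t\in\{-1,0,1\}$ stay in place with probability $1/2$ and be resampled uniformly otherwise. Let $r=x^2-2/3$ and $V_\theta(s)=a_1(Ws)^2+a_2$, with $n=1$ and $a_0=0$. Fix $\lambda,\epsilon>0$ and a large enough $R$. With probability tending to one as $d\to\infty$, mini-batch TD attains $\nm{V_{\theta_t}-V^*}\le\epsilon$ with $d^{\mathcal O(1)}$ samples, whereas Algorithm~\ref{alg}, with any parameters allowed by Theorem~\ref{thm2}, has $\nm{V_{\theta_t}-V^*}\ge\nm{V^*}-\epsilon$ for all $t\le e^{d/2}$.
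\end{corollary}

\section{Conclusion}

Nonlinear TDC converges because it keeps decreasing a norm of the TD update. Learning a feature that is initially hidden requires that norm to grow for a while. We have shown that this conflict costs exponential time for general network architectures, on problems where TD makes progress in polynomial time. The results include $\gamma=0$, so bootstrapping is not the cause. When $\gamma=\lambda=0$, the two updates differ only in the Hessian term.

The results have limits. Theorem~\ref{thm1} concerns the limiting dynamics and a first layer narrower than the input. Theorem~\ref{thm2} uses regularization, projection and large batches, and its constants are not explicit. It would be interesting to treat single-sample updates and first layers wider than the input, and to find an objective for value estimation that keeps the convergence guarantee of TDC and also rewards better features.

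\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Analysis of the Limiting Dynamics}\label{appA}

\subsection{Preliminaries}

We work in the setting of Section~\ref{sec:gauss}. Put
\[
\Sigma=WW^\top,\qquad P_W=W^\top\Sigma^{-1}W,\qquad D=WU,\qquad N=U^\top P_WU=D^\top\Sigma^{-1}D .
\]
Let $Q_W=\frac1{2k}\nm D^2$ and $Q=Q_W+\frac12\nm a^2$. Define the direction
\[
\Xi=(a,0,\Xi_W),\qquad \Xi_W=\tfrac1kD(I-N)^{-1}U^\top(I-P_W).
\]

\begin{lemma}\label{lem:scale}
Suppose that $\Sigma\succeq\frac14I$ and $\nm D\le\frac14$. Then
\begin{enumerate}
\item[(i)] $\Xi\cdot\nabla J\ge J/2$, provided that $C+\lambda I$ is nonsingular;
\item[(ii)] $\Xi_W\cdot\nabla_W\cE=-\ip{\bar r}{V_\theta}$;
\item[(iii)] $\nm{\Xi-\nabla Q}=\nm{\Xi_W-\nabla_WQ_W}\le8Q_W$;
\item[(iv)] $\nm{V_\theta-V^*}^2\ge\big(1-(4\nm D^2)^k\big)\nm{V^*}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\nm N_{\rm op}\le4\nm D^2\le1/4$. Let $z=Ws\sim N(0,\Sigma)$ and $v=a^\top\Phi(\cdot,\psi)$, so that $V_\theta=v(z)$. Then $PV_\theta=\mE_{\tilde z}\,v(\rho z+\sqrt{1-\rho^2}\,\tilde z)$, where $\tilde z$ is an independent copy of $z$. Thus $BV_\theta$ is a function of $z$ determined by $(v,\Sigma)$.

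The reward is a homogeneous Wick polynomial of degree $k$ in $U^\top s$. Its conditional expectation $\bar H(z)=\mE[\bar r|z]$ is the same Wick polynomial in $\mE[U^\top s|z]=D^\top\Sigma^{-1}z$, and $\|\bar H\|^2\le\nm N_{\rm op}^k$ \citep[Chapter~4]{janson97}. Since $V^*$ is a multiple of $\bar r$ and $V_\theta$ is a function of $z$, this proves (iv). It also shows that, for fixed $\Sigma$, $\bar H$ is homogeneous of degree $k$ in $D$. Likewise, $\mE[\nabla H(U^\top s)|z]$ is homogeneous of degree $k-1$ in $D$.

Observe that $\Xi_WW^\top=0$ and $\Xi_WU=D/k$. So along $\Xi_W$ the derivative of $\Sigma$ is zero and that of $D$ is $D/k$. The quantity $q$ does not depend on $D$, and $\ip{\bar r}{V_\theta}=\ip{\bar H}{v}$ has degree $k$ in $D$. This proves (ii).

For (i), write a direction as $w=(w_a,w_\psi,AW+Z)$, where $A\in\mR^{n\times n}$ and $ZP_W=0$. Then
\[
\phi_\theta^\top w=u(z)+\nabla v(z)^\top Zs,\qquad u(z)=w_a^\top\Phi+a^\top(\partial_\psi\Phi)w_\psi+\nabla v(z)^\top Az .
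\]
The vector $Zs$ is centered and independent of $z$. Hence \eqref{eq:J} splits as $J=J_1+J_2$, where
\[
J_1=\max_{w_a,w_\psi,A}\Big\{2\ip{u}{\bar H-BV_\theta}-\nm u^2-\lambda\big(\nm{w_a}^2+\nm{w_\psi}^2+\tr A\Sigma A^\top\big)\Big\}
\]
and $J_2$ is the maximum over $Z$. Put $S=\mE[\nabla v\nabla v^\top]$ and $K=\mE[\nabla v(z)\nabla H(U^\top s)^\top]$. Gaussian integration by parts and $ZW^\top=0$ give $\ip{\nabla v^\top Zs}{\bar r}=\tr(K^\top ZU)$. Therefore
\[
J_2=\max_{ZP_W=0}\big\{2\tr(K^\top ZU)-\tr Z^\top(S+\lambda I)Z\big\}=\tr\big(X(I-N)\big),\qquad X=K^\top(S+\lambda I)^{-1}K\succeq0 .
\]
Both quadratic forms being maximized are nondegenerate because $C+\lambda I$ is. So these formulas express $J$ locally as a smooth function of $(a,\psi,\Sigma,D)$. Consequently $\Xi\cdot\nabla J$ is its derivative at $\tau=1$ along $(\tau a,\psi,\Sigma,\tau^{1/k}D)$.

Let $\tau\ge1$ be close to one. Along this path $\bar H-BV_\theta$ is multiplied by $\tau$. The direction $(\tau w_a,w_\psi,A)$ produces the function $\tau u$, with at most $\tau^2$ times the original penalty. So $J_1(\tau)\ge\tau^2J_1$. Also, $K$ is multiplied by $\tau^{2-1/k}$, $S$ by $\tau^2$ and $N$ by $\tau^{2/k}$. Hence $X(\tau)\succeq\tau^{2-2/k}X$ and
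\[
J_2(\tau)\ge\tau^{2-2/k}\tr X-\tau^2\tr(XN).
\]
Both bounds are equalities at $\tau=1$. Taking right derivatives and using $k\ge2$ gives
\[
\Xi\cdot\nabla J\ge2J_1+(2-2/k)\tr X-2\tr(XN)\ge2J_1+\tfrac12\tr X\ge J/2 .
\]

For (iii), we have $\nabla_WQ_W-\Xi_W=\frac1kDY$ with $Y=U^\top P_W-N(I-N)^{-1}U^\top(I-P_W)$. Since $YY^\top=N(I-N)^{-1}$, we get $\nm Y_{\rm op}^2\le\frac{16}3\nm D^2$. Thus $\frac1k\nm{DY}\le\frac4k\nm D^2=8Q_W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}

Let $\ell(t)=\int_0^t\|\dot\theta\|$ be the length of the trajectory. While $\ell\le1/4$, the smallest singular value of $W_t$ is at least $1/2$. So Lemma~\ref{lem:scale} applies as long as $\ell\le1/4$ and $\nm D\le1/4$.

\textbf{Part (a).} Let $T'$ be the first time at which $\ell=1/4$ or $\nm D=1/4$, or $T$ if that is earlier. We may assume $T'>0$. On $[0,T']$, parts (i) and (iii) of the lemma give
\[
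\dot Q\le-\tfrac14J+8Q\dot\ell,\qquad\text{that is,}\qquad\frac{d}{dt}\big(Qe^{-8\ell}\big)\le-\tfrac14e^{-8\ell}J .
\]
With $Q_0=\omega/(2k)$, it follows that
\[
Q\le e^2Q_0,\qquad\int_0^{T'}J\,dt\le4e^2Q_0 .
\]
In particular $\nm D^2\le e^2\omega<1/16$. Next, $\dot J=-2\|\dot\theta\|^2$. Take $\eta=2Q_0/T'$ and apply the Cauchy--Schwarz inequality:
\begin{align*}
\ell(T')^2&\le\int_0^{T'}(J+\eta)\,dt\int_0^{T'}\frac{\|\dot\theta\|^2}{J+\eta}\,dt
\le(4e^2+2)Q_0\cdot\frac12\log\Big(1+\frac{J(\theta_0)}\eta\Big)\\
&\le\frac{8\omega}k\log\Big(1+\frac{kTJ(\theta_0)}{\omega}\Big)<\frac1{16}.
\end{align*}
Neither threshold is reached, so $T'=T$ and $\nm{W_TU}^2\le8\omega$. Part (iv) of the lemma gives the error bound.

\textbf{Part (b).} The chain is reversible, so $\frac d{dt}\cE=-\|\dot\theta\|^2$. Also $\cE\ge\frac{1-\gamma}2\nm{V_\theta}^2-\nm{V_\theta}$. Hence $\Delta\le|\cE|\le\frac1{2(1-\gamma)}$ throughout, and $\int\|\dot\theta\|^2/|\cE|\,dt\le\Lambda$. Let $\varrho=1/(5\sqrt\Lambda)\le1/5$. We may assume $\nm{W_0U}<\varrho$. Let $T'$ be the first time at which $\ell=1/4$ or $\nm D=\varrho$. Up to that time, parts (ii) and (iii) give
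\[
\dot Q_W\ge\ip{\bar r}{V_\theta}-8Q_W\dot\ell\ge|\cE|-8Q_W\dot\ell .
\]
Therefore $\int_0^{T'}|\cE|\,dt\le3\varrho^2/(2k)\le\varrho^2$. This implies $T'\le1/\Delta$. By the Cauchy--Schwarz inequality it also implies $\ell(T')^2\le\varrho^2\Lambda=1/25$. So the threshold reached at $T'$ is $\nm D=\varrho$.\qed

\section{Analysis of Mini-batch Two Timescale Nonlinear TDC}\label{appB}

\subsection{Preliminaries}

Assumptions~\ref{ass1}--\ref{ass3} are in force, $\lambda>0$, and $d\ge4n$. By dominated convergence, all mean quantities are $C^\infty$ in the parameters. We write $f=J/2$ and call the model with $d=4n$ the \emph{reduced model}.

\begin{lemma}[Dimension reduction]\label{lem:red}
As $\theta$ ranges over $\Theta$, the set of values of the tuple $(\nm{W_x},f,q,\cE,\nm g,\chi_f)$ is compact and is the same as in the reduced model. In the reversible case, $\chi_\cE$ may be added to the tuple. Put $R_w=(\sup_\Theta\nm g+1)/\lambda$. There is $L\ge1$, independent of $d$, with the following property. On $\Theta\times\{\nm w\le R_w\}$, we have $\nm{C+\lambda I}_{\rm op}\le L$, and the maps $V_\theta,g,q,f,\nabla f,w(\cdot),F$ are bounded by $L$ and are $L$-Lipschitz.
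\end{lemma}

\begin{proof}
An orthogonal matrix $O$ acts on $\theta$ by $W_y\mapsto W_yO$, and on $w$ in the same way. This action is an isometry and commutes with $\Pi$. The scalar quantities above are invariant under it, and the mean vector fields are equivariant. Any four vectors $\theta,\theta',w,w'$ can be rotated simultaneously so that their $W_y$-blocks vanish outside the first $4n$ columns.

For such arguments, $V_\theta$, $\delta$ and $\phi_\theta^\top w$ do not involve the remaining coordinates of $y$ and $y'$. The components of $\delta_j\phi_j$, $G_j$ and $F_j$ in the remaining columns are odd in those coordinates, and so have mean zero. The other components are those of the reduced model. Hence $g$, $G$ and $F$ agree with their reduced versions. So do $w(\theta)$, $f=\frac12g\cdot w(\theta)$ and $\nabla f=-F(\theta,w(\theta))$. All claims now follow from smoothness and compactness in the reduced model.
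\end{proof}

\begin{lemma}[Projected steps]\label{lem:step}
Let $u$ be a $C^\infty$ function whose gradient is $L$-Lipschitz on $\Theta$. Its stationary values form a compact set of measure zero. If $\alpha\le1/L$, $\theta\in\Theta$ and $\theta^+=\Pi(\theta-\alpha(\nabla u(\theta)+\xi))$, then
\begin{equation}\label{eq:descent}
u(\theta^+)\le u(\theta)-\tfrac\alpha8\chi_u(\theta)^2+2\alpha\nm\xi^2 .
\end{equation}
\end{lemma}

\begin{proof}
At a stationary point, $\nabla u=-\nu\theta$ with $\nu\ge0$, and $\nu=0$ unless $\nm\theta=R$. So the point is critical for $u$ or for its restriction to the sphere. Sard's theorem gives the first claim.

Let $m=\nm{\theta^+-\theta}$. The projection satisfies $(\nabla u+\xi)\cdot(\theta^+-\theta)\le-m^2/\alpha$. Hence
\[
u(\theta^+)-u(\theta)\le-\frac{m^2}{2\alpha}+m\nm\xi\le-\frac{m^2}{4\alpha}+\alpha\nm\xi^2 .
\]
The ratio $\nm{\theta-\Pi(\theta-\alpha\nabla u)}/\alpha$ is nonincreasing in $\alpha$ \citep{calamai87}. Since $\alpha\le1$, we get $\chi_u\le m/\alpha+\nm\xi$, and so $m^2/\alpha^2\ge\chi_u^2/2-\nm\xi^2$. This gives \eqref{eq:descent}.
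\end{proof}

The next lemma is the central one.

\begin{lemma}[A band without fixed points]\label{lem:band}
Suppose that the chain is reversible or that $\Phi$ is polynomial. For every $\eta>0$ there are $0<q_1<q_2<\eta$ and $\kappa>0$, independent of $d$, such that $f(\theta)\ge\kappa$ for all $\theta\in\Theta$ with $q(\theta)\in[q_1,q_2]$.
\end{lemma}

\begin{proof}
Work in the reduced model. The set $\mathcal Z=\{q(\theta):\theta\in\Theta,\ g(\theta)=0\}$ is compact. It suffices to show that $\mathcal Z$ does not contain $(0,\eta)$. Then $\mathcal Z$ misses some interval $[q_1,q_2]\subset(0,\eta)$. Since $f$ vanishes only where $g$ does, compactness gives $\kappa$.

Suppose first that the chain is reversible. If $g(\theta)=0$, then $\theta$ is a critical point of $\cE$, and \eqref{eq:readout} gives $q(\theta)=-2\cE(\theta)$. By Sard's theorem, $\mathcal Z$ has measure zero.

Suppose next that $\Phi$ is polynomial. Then $g$ and $q$ are polynomials, and
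$\mathcal A=\{\theta\in\Theta:g(\theta)=0,\ q(\theta)>0\}$
is semialgebraic. If $\mathcal Z$ contained $(0,\eta)$, then $\mathcal A$ would have a limit point $\bar\theta$ with $q(\bar\theta)=0$, that is, with $V_{\bar\theta}=0$. The curve selection lemma \citep[Proposition~8.1.13]{bcr98} gives a real analytic curve $\theta(\tau)$ with $\theta(0)=\bar\theta$ and $\theta(\tau)\in\mathcal A$ for small $\tau>0$.

The functions $v_\tau=V_{\theta(\tau)}$ form an analytic curve in a finite-dimensional subspace of $L^2(\mu)$. This curve vanishes at $0$ but not identically. So $v_\tau=\tau^m\hat v+\mathcal O(\tau^{m+1})$ for some $m\ge1$ and $\hat v\ne0$. Both $v_\tau$ and $\dot v_\tau$ are linear combinations of the components of $\phi_{\theta(\tau)}$. Since $g(\theta(\tau))=0$,
\[
\ip{\bar r-Bv_\tau}{v_\tau}=0,\qquad\ip{\bar r-Bv_\tau}{\dot v_\tau}=0 .
\]
Differentiating the first identity and using the second gives $\ip{B\dot v_\tau}{v_\tau}=0$. But
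\[
\ip{B\dot v_\tau}{v_\tau}=m\tau^{2m-1}\ip{B\hat v}{\hat v}+\mathcal O(\tau^{2m}),
\]
and $\ip{B\hat v}{\hat v}\ge(1-\gamma)\nm{\hat v}^2>0$. This is a contradiction.
\end{proof}

\begin{lemma}[The subspace $W_x=0$]\label{lem:blind}
Let $\theta\in\Theta$ have $W_x=0$. Then $\nabla_{W_x}f(\theta)=0$. If in addition $\chi_f(\theta)=0$, then $f(\theta)=0$.
\end{lemma}

\begin{proof}
At such a point $V_\theta$ depends only on $y$. The $W_x$-block of $\phi_\theta$ is a function of $y$ times $x^\top$, and the other blocks depend only on $y$. By $\mE[x]=0$ and Assumption~\ref{ass3}, we have $\ip{\bar r}{\phi_\theta}=0$, the $W_x$-block of $g$ vanishes, and $C$ has no entries linking this block to the others. So the $W_x$-block of $w=w(\theta)$ is zero, and $\phi_\theta^\top w$ depends only on $y$. The $W_x$-block of $\nabla^2_\theta V_\theta\,w$ is again a function of $y$ times $x^\top$. Every term in the $W_x$-block of $F(\theta,w)$ is therefore zero or has a factor $\mE[x]$, $\mE[x']$ or $\mE[\bar r(x)x]$. This proves the first claim.

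Replace $a$ by $\tau a$ with $\tau\ge1$, and multiply the $a$-block of $w$ by $\tau$. This multiplies both $V_\theta$ and $\phi_\theta^\top w$ by $\tau$, and it multiplies $\nm w$ by at most $\tau$. The reward contributes nothing to \eqref{eq:J}, so $f$ is multiplied by at least $\tau^2$. Hence $a\cdot\nabla_af\ge2f$. At a stationary point $a\cdot\nabla_af=-\nu\nm a^2\le0$, so $f=0$.
\end{proof}

The \emph{sampling errors} at iteration $t$ are the differences between the mini-batch averages used at that iteration and their stationary means at $(\theta_t,w_t)$.

\begin{lemma}[Sampling errors]\label{lem:noise}
There is a constant $b_0$ such that the following holds for all large $d$, with probability at least $1-2e^{-d/2}$. At every iteration $t\le e^{d/2}-1$ with $\theta_t\in\Theta$ and $\nm{w_t}\le R_w$, the sampling errors have norm at most $d^{b_0}/\sqrt M$. The same holds for mini-batch TD.
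\end{lemma}

\begin{proof}
Constants $A_i$ do not depend on $d$. Condition on the history up to the first state of the batch, and number the states of the batch from $0$. Except with probability $e^{-2d}$, we have $\nm{y_0}\le3\sqrt d$; assume this. Each summand has the form $h_j=h(x_j,x_{j+1},y_j,y_{j+1})$ with $\nm{h_j}\le A_1(1+\nm{y_j}+\nm{y_{j+1}})^{2m}$ for a fixed $m$. So its conditional $L^d$ norm is at most $A_2d^m$. Let $\bar h(x,x')$ be the average of $h$ over independent Gaussian $y,y'$, and let $\bar h_j=\bar h(x_j,x_{j+1})$.

Given the $x$'s, the vectors $h_j-\bar h_j$ with odd $j$ are independent and centered. So are those with even $j\ge2$. Next, let $\tilde h=\bar h-\mE\bar h$, with the mean taken under the stationary law. By uniform ergodicity,
$u(x)=\sum_{i\ge0}\mE[\tilde h(x_i,x_{i+1})|x_0=x]$
is bounded by $A_3d^m$. The vectors $\tilde h(x_j,x_{j+1})+u(x_{j+1})-u(x_j)$ are martingale differences.

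Thus $M$ times the error is a sum of three martingales, plus $h_0-\bar h_0+u(x_0)-u(x_M)$. For martingale differences in a Hilbert space, $\|\sum Z_j\|_{L^d}\le d\,(\sum\|Z_j\|_{L^d}^2)^{1/2}$ \citep{burk88}. The error therefore has $L^d$ norm at most $A_4d^{m+1}/\sqrt M$. By Markov's inequality, it exceeds $e$ times this bound with probability at most $e^{-d}$. Apply this with $h_j=(G_j,F_j)$ or $h_j=\delta_j\phi_j$, take $b_0=m+2$, and sum the probabilities over $t$.
\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
For every $\zeta\in(0,1)$, all small enough $c>0$ have the following property. Let $\theta_0\in\Theta$, $\beta\le c$ and $\alpha\le c\beta$. As long as the sampling errors are at most $c$, we have $\nm{w_t}\le R_w$ and $\nm{\theta_{t+1}-\theta_t}\le2L\alpha$. Moreover, there is $t_1\le\zeta/(2L\alpha)$ such that, for $t\ge t_1$,
\[
\theta_{t+1}=\Pi\big(\theta_t-\alpha(\nabla f(\theta_t)+\xi_t)\big)\qquad\text{with }\nm{\xi_t}\le\zeta .
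\]
\end{lemma}

\begin{proof}
Let $c\le1/L$. Then $\nm{I-\beta(C+\lambda I)}_{\rm op}\le1-\beta\lambda$, so $\nm{w_{t+1}}\le(1-\beta\lambda)\nm{w_t}+\beta\lambda R_w$. This gives the bound on $w_t$, and $\nm F+c\le2L$ gives the bound on the step. For $z_t=w_t-w(\theta_t)$ we have
\[
\nm{z_{t+1}}\le(1-\beta\lambda)\nm{z_t}+\beta c+2L^2\alpha,\qquad\text{so}\qquad\nm{z_t}\le(1-\beta\lambda)^tR_w+\frac{c(1+2L^2)}\lambda .
\]
Let $t_1=\lceil\log(1/c)/(\beta\lambda)\rceil$. For $t\ge t_1$ we get $\nm{\xi_t}\le L\nm{z_t}+c=\mathcal O(c)$. Also $\alpha t_1=\mathcal O(c\log(1/c))$. Both bounds tend to zero with $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}

\textbf{Choice of constants.} By Lemma~\ref{lem:red}, none of the following choices depends on $d$. The quantity $\sig$ vanishes when $W_x=0$, so $\sig(\theta)\le L\nm{W_x}$. Also $\nm g^2\le2Lf$. By \eqref{eq:readout} and \eqref{eq:sig}, there is $L'\ge L$ such that
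\begin{equation}\label{eq:qsmall}
q\le L'\big(\nm{W_x}+\sqrt f\big)\qquad\text{on }\Theta .
\end{equation}
Take $q_1,q_2,\kappa$ from Lemma~\ref{lem:band} with $\eta=(1-\gamma)\epsilon^2$. By Lemma~\ref{lem:step}, choose an interval $[f_1,f_2]$ that contains no stationary value of $f$, with
\[
0<f_1<f_2<\min\big\{\kappa,\ \epsilon/2,\ (q_1/(2L'))^2\big\}.
\]
By Lemma~\ref{lem:blind}, $\chi_f$ is also positive on $\{W_x=0,\ f\ge f_1\}$. Compactness gives $\varrho,\chi_0>0$ such that
\begin{equation}\label{eq:chi}
\chi_f\ge\chi_0\quad\text{on}\quad\{f_1\le f\le f_2\}\cup\{\nm{W_x}\le\varrho,\ f\ge f_1\}.
\end{equation}
Decrease $\varrho$ so that $L'\varrho\le\min\{q_1/2,\epsilon\}$. Put $T_0=16L/\chi_0^2+1$, and choose $\zeta\in(0,1)$ with
\[
32\zeta^2\le\chi_0^2,\qquad2\zeta^2\le f_2-f_1,\qquad e^{LT_0}(2+T_0)\zeta\le\varrho .
\]
Finally, take $c$ small enough for Lemma~\ref{lem:track}, and such that $2L^2c\le q_2-q_1$ and $c\le1/(T_0+1)$.

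\textbf{The good event.} Let $b=2b_0+1$. By Gaussian tail bounds, $\theta_0\in\Theta$ and $\nm{W_{x,0}}\le\zeta$, except with probability $e^{-\Omega(d)}$. On the event of Lemma~\ref{lem:noise}, induction on $t$ with Lemma~\ref{lem:track} shows that all sampling errors are at most $d^{-1/2}\le c$. After decreasing $c$, both events hold with probability at least $1-e^{-cd}$. The rest of the argument is deterministic and concerns $t\le e^{d/2}$. By \eqref{eq:descent} and \eqref{eq:chi}, for $t\ge t_1$,
\begin{equation}\label{eq:drop}
f(\theta_{t+1})\le f(\theta_t)-\alpha\chi_0^2/16\quad\text{whenever $\theta_t$ lies in the set in \eqref{eq:chi}.}
\end{equation}

\textbf{Entering the trap.} For $t\le t_1$ we have $\nm{W_{x,t}}\le2\zeta$. Lemma~\ref{lem:blind} gives $\nm{\nabla_{W_x}f}\le L\nm{W_x}$, and $\Pi$ does not increase the norm of any block. So, for $t\ge t_1$,
\[
\nm{W_{x,t+1}}\le(1+L\alpha)\nm{W_{x,t}}+\alpha\zeta .
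\]
Hence $\nm{W_{x,t}}\le e^{LT_0}(2+T_0)\zeta\le\varrho$ for all $t\le t_1+T_0/\alpha$. In particular $\sig(\theta_t)\le\epsilon$ at these times. Since $0\le f\le L$, \eqref{eq:drop} shows that $f(\theta_{t_2})\le f_1$ for some $t_2\in[t_1,t_1+T_0/\alpha]$, unless the run ends first, in which case there is nothing more to prove. Note that $t_1+T_0/\alpha\le1/(c\alpha)$. By \eqref{eq:qsmall}, $\theta_{t_2}$ belongs to
\[
\mathcal T=\{\theta\in\Theta:\ f(\theta)\le f_2,\ q(\theta)\le q_1\}.
\]

\textbf{Staying in the trap.} Let $t\ge t_2$ and $\theta_t\in\mathcal T$. If $f(\theta_t)\ge f_1$, then $f$ decreases by \eqref{eq:drop}. Otherwise \eqref{eq:descent} gives $f(\theta_{t+1})\le f_1+2\zeta^2$. In both cases $f(\theta_{t+1})\le f_2<\kappa$. Moreover, $q(\theta_{t+1})\le q_1+2L^2\alpha\le q_2$. Lemma~\ref{lem:band} excludes $q(\theta_{t+1})\in[q_1,q_2]$, so $\theta_{t+1}\in\mathcal T$.

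On $\mathcal T$ we have $J\le\epsilon$ and $\sig(\theta)^2\le\nm{V_\theta}^2\le q/(1-\gamma)\le\epsilon^2$. Together with \eqref{eq:sig}, this proves the theorem.\qed

\section{Analysis of Mini-batch TD}\label{appC}

\subsection{Proof of Theorem~\ref{thm3}}

\textbf{The landscape.} By Lemma~\ref{lem:red} we may study $\cE$ in the reduced model, where it is a polynomial. Its stationary values form a semialgebraic subset of $\mR$ of measure zero, hence a finite set. The nonzero polynomial $\ip{\bar r}{V_\theta}$ does not vanish identically on $\Theta$. At a point where it is nonzero, multiplying $a$ by a small number of the appropriate sign makes $\cE$ negative. So $\min_\Theta\cE$ is a negative stationary value, and $e_*$ exists.

On the compact semialgebraic set $\mathcal K=\{\theta\in\Theta:e_*+\epsilon/2\le\cE\le0\}$, the continuous semialgebraic function $\chi_\cE$ vanishes only where $\cE$ does. The {\L}ojasiewicz inequality \citep[Corollary~2.6.7]{bcr98} then gives $c_1>0$ and an integer $m$ such that
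\begin{equation}\label{eq:loj}
\chi_\cE\ge c_1|\cE|^m\qquad\text{on }\mathcal K .
\end{equation}

\textbf{The initial gradient.} Since $a_0=0$, we have $\cE(\theta_0)=0$ and $\nabla_a\cE(\theta_0)=-\mE[\bar r\,\Phi(W_0s,\psi_0)]$. Let $\Gamma$ be the lower triangular Cholesky factor of $W_yW_y^\top$. By hypothesis, some coordinate $u$ of $\mE[\bar r\,\Phi]$ is a nonzero polynomial in $(W_x,\Gamma,\psi)$, and this polynomial does not depend on $d$.

By the Bartlett decomposition, the entries of $\sqrt{p+d}\,\Gamma$ on and below the diagonal are independent chi or standard normal variables at initialization. So the joint density of $(W_x,\Gamma,\psi)$ is at most $d^{\mathcal O(1)}$. Within a fixed ball, the set $\{|u|\le\tau\}$ has volume $\mathcal O(\tau^{1/\deg u})$ \citep{carbery01}. Also $\nm{\theta_0}\le R-1$, except with probability $e^{-\Omega(d)}$. Hence there is $b_1$ such that, with probability at least $1-1/d$,
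\[
\chi_\cE(\theta_0)\ge\min\{1,\nm{\nabla\cE(\theta_0)}\}\ge d^{-b_1}.
\]

\textbf{Descent.} Mini-batch TD has the form in Lemma~\ref{lem:step}, applied to $\cE$, with $\nm{\xi_t}$ equal to the norm of the sampling error. Fix $\alpha\le1/L$ and put $\Delta=\alpha d^{-2b_1}/16$. If $b$ is large enough, then on the event of Lemma~\ref{lem:noise},
\[
32\nm{\xi_t}^2\le\min\{d^{-2b_1},\ c_1^2\Delta^{2m},\ \epsilon\}\qquad\text{for all }t\le e^{d/2}-1 .
\]
By \eqref{eq:descent}, $\cE(\theta_1)\le-\Delta$. While $e_*+\epsilon/2\le\cE\le-\Delta$, \eqref{eq:descent} and \eqref{eq:loj} show that each step lowers $\cE$ by at least $\alpha c_1^2\Delta^{2m}/16$. So $\cE\le e_*+\epsilon/2$ after at most $d^b$ steps, once $b$ is large enough. Below that level a step raises $\cE$ by at most $\epsilon/2$. Between that level and $e_*+\epsilon$, which is at most $-\Delta$ for large $d$, every step lowers it. Thus $\cE\le e_*+\epsilon$ from then on. Finally, $\cE\ge-\nm{\bar r}\sig(\theta)$ by \eqref{eq:sig}, which gives the bound on $\sig$.\qed

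\subsection{Proof of Corollary~\ref{cor1}}

The chain is reversible and Assumptions~\ref{ass1}--\ref{ass3} hold, so the claim about TDC is Theorem~\ref{thm2}. Here $V^*=(x^2-2/3)/(1-\gamma/2)$. Put $A=a_1W_x^2$, $\tau=\nm{W_y}$ and $m=\mE[V_\theta]=a_2+a_1(\frac23W_x^2+\tau^2)$. With $\xi$ standard normal,
\[
V_\theta=A(x^2-\tfrac23)+2a_1W_x\tau\,x\xi+a_1\tau^2(\xi^2-1)+m .
\]
The four terms are orthogonal eigenfunctions of $P$ with eigenvalues $\frac12,0,0,1$. Hence
\[
\cE=\tfrac19(1-\tfrac\gamma2)A^2-\tfrac29A+\tfrac43a_1^2W_x^2\tau^2+a_1^2\tau^4+\tfrac{1-\gamma}2m^2 .
\]
Consider a stationary point with $\cE<0$. Then $A>0$, and $\nabla\cE=-\nu\theta$ with $\nu\ge0$.

Suppose that $\nu>0$, so that $\nm\theta=R$. The function $\cE$ is invariant under $(a_1,W)\mapsto(u^{-2}a_1,uW)$ for $u>0$, which forces $\nm W^2=2a_1^2$. The inequality $\cE<0$ bounds $A$, $|a_1|\tau^2$ and $|m|$ in terms of $\gamma$. So it bounds $2|a_1|^3=|a_1|\nm W^2$, and then $\nm\theta$. This is impossible for large $R$.

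Thus $\nu=0$. The derivative in $a_2$ gives $m=0$. The radial derivative in $W_y$ then gives $\tau=0$, and the derivative in $a_1$ gives $A=1/(1-\gamma/2)$. So $V_\theta=V^*$ at every stationary point with negative value. Consequently
\[
\cE(\theta)-e_*=\tfrac12\ip{B(V_\theta-V^*)}{V_\theta-V^*}\ge\tfrac{1-\gamma}2\nm{V_\theta-V^*}^2 .
\]
Theorem~\ref{thm3}, applied with accuracy $\min\{(1-\gamma)\epsilon^2,|e_*|\}/2$, proves the claim about TD.\qed

\end{document}
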